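# Normalized alternating least squares with monotone regression can take doubly exponentially many iterations

Claude

*Autonomous unpublished manuscript*

## Summary:

We count the iterations needed by normalized alternating least squares, in exact arithmetic, when both cones are polyhedral. The first part is a lower bound. For each fixed $\varepsilon>0$ we construct monotone regression problems with $O(k)$ observations, and integer predictors with $\mathrm{poly}(k)$ digits, on which the algorithm is extremely slow. Started from the rank numbers, it keeps the correlation at most $\varepsilon$ for $2^{2^k}$ iterations, although the limiting correlation is at least $1-\varepsilon$.

The second part is an upper bound of the same type. Suppose two rational polyhedral cones and a rational start take $L$ bits, and the first projection is nonzero. Then the normalized iterates are within $\varepsilon$ of their limits after $2^{2^{\mathrm{poly}(L)}}+2^{\mathrm{poly}(L)}\log(1/\varepsilon)$ iterations.

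## 0: Introduction

A regression with an ordinal dependent variable is commonly fitted by alternating a linear regression on the predictors with the monotone regression of Kruskal (1964), as in Young, De Leeuw, and Takane (1976). De Leeuw (1977) treats this alternating least squares (ALS) algorithm as a problem about two cones. We need only the convex case.

Let $C_1$ and $C_2$ be closed convex cones in $\mathbb R^N$, and let $x_0$ be in $C_1$. Define $y_n$ as the projection of $x_n$ on $C_2$, and $x_{n+1}$ as the projection of $y_n$ on $C_1$. We always suppose $y_0\ne0$, and then no iterate vanishes. The iterates usually tend to zero, so the objects of interest are their directions, written $\underline x=x/\|x\|$, and the fit

$$\gamma_n=\langle \underline x_n,\underline y_n\rangle=\|y_n\|/\|x_n\|=\max\{\langle \underline x_n,y\rangle : y\in C_2,\ \|y\|=1\}.$$

De Leeuw proves that $\gamma_n$ increases to a limit $\gamma_\infty$ and that $\|\underline x_{n+1}-\underline x_n\|\to0$ (his T10 and T13). He closes by suggesting that more may be provable for special cones, polyhedral ones in particular.

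Convergence for polyhedral cones is discussed by Tenenhaus (1988), and there is a general asymptotic theory of descent methods for semialgebraic problems (Attouch, Bolte, and Svaiter, 2013). Barbarino, Gillis, and Sossa (2025) show that finding the best pair of directions is NP-hard, and solve that problem by enumerating faces. We know of no worst-case bound on the number of iterations that normalized ALS needs to approach its own limit. The natural guess is a single exponential in the size of the data. Such a bound does hold for the unnormalized iterates, by the error bound of Hoffman (1952) and the linear convergence theorem of Bauschke and Borwein (1993).

We show that after normalization the guess is wrong. In exact arithmetic the worst case for rational polyhedral data is doubly exponential in a power of the input size. The lower bound T5 needs only a subspace, Kruskal's cone, and the rank numbers as a start. Sections 1 and 2 construct a slow gradient method, and section 3 realizes it as ALS. Sections 4 and 5 prove the upper bound T8.

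The *size* of a rational matrix, form, or polynomial is the number of bits needed to list all its coefficients. The norm of a linear form is that of its coefficient vector, and $a_+=\max(a,0)$.

## 1: A folded valley

Define
$$\varphi(a,b)=b^2-2a^2+(2a-b)_+^2+(-2a-b)_+^2=
\begin{cases} b^2-2a^2 & \text{if } b\ge 2|a|,\\ 2(b-|a|)^2 & \text{if } |b|\le 2|a|,\\ 3b^2+6a^2 & \text{if } b\le -2|a|.\end{cases}$$
With subscripts for partial derivatives, in each of the three cases
$$\varphi\ge (b-|a|)^2,\qquad |\varphi_a|\le|\varphi_b|,\qquad 4\varphi\le\varphi_b^2. \tag{1}$$

Fix $k\ge3$, and put $J=2^k$ and $\tau=10^{-4}$. For $w=(w_0,\dots,w_k)$ let
$$E(w)=\sum_{i=1}^k\varphi(2w_{i-1},\,w_i+8),\qquad \theta=J(w_0+8).$$
The zeros of $E$ are given by $w_i=2|w_{i-1}|-8$, and form a polygonal curve $\Gamma(\theta)$. On $[0,16J]$ the coordinate $\Gamma_i$ zigzags between $-8$ and $8$ with slopes $\pm2^{i-k}$, and vanishes at the odd multiples of $8\cdot2^{k-i}$.

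Put $\theta_j=16j-8$ for $j=1,\dots,J$, and call the range $|\theta-\theta_j|\le8$ *segment* $j$. On this segment $\Gamma_k=(-1)^j(\theta-\theta_j)$, and $\Gamma$ has a constant derivative $d_j$ with $1\le\|d_j\|^2\le4/3$. Define
$$q_j(w)=\langle w-\Gamma(\theta_j),d_j\rangle/\|d_j\|^2 .$$
The *tube* is the set where $E\le\tau^2J^{-4}$.

**T1:** a: For all $w$ we have $E\le J^2\|\nabla E\|^2$ and $|\partial_0E|\le2J\max_{i\ge1}|\partial_iE|$.

b: If $w$ is in the tube and $|\theta-\theta_j|\le8$, then all $|w_i|\le9$, and both $(-1)^jw_k$ and $q_j(w)$ are within $\tau$ of $\theta-\theta_j$.

c: If moreover $|\theta-\theta_j|\le7.5$, then $\langle\nabla E,d_j\rangle=0$.

*Proof:* Let $\alpha_i,\beta_i$ be the values of $\varphi_a,\varphi_b$ in term $i$. Then $\partial_0E=2\alpha_1$, $\partial_kE=\beta_k$, and $\partial_iE=\beta_i+2\alpha_{i+1}$ otherwise. By (1) and downward induction,
$$|\alpha_i|\le|\beta_i|\le(2^{k-i+1}-1)\max_{l\ge1}|\partial_lE|.$$
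Together with $4E\le\sum\beta_i^2$ this gives a.

In the tube, (1) gives $\big|w_i+8-2|w_{i-1}|\big|\le\tau J^{-2}$. By induction $|w_i-\Gamma_i(\theta)|\le(2^i-1)\tau J^{-2}\le\tau/J$. The absolute values of the entries of $d_j$ sum to less than 2, so b follows.

In case c we have $|\Gamma_{i-1}(\theta)|\ge1/(2J)$ for $1\le i\le k$. Thus $w_{i-1}$ has the sign of $\Gamma_{i-1}$, and term $i$ lies strictly inside the middle case of $\varphi$. Near $w$ that term is $2(w_i+8\mp2w_{i-1})^2$, which is constant in the direction $d_j$. Q.E.D.

The zigzag curve comes from Nesterov's nonsmooth Chebyshev-Rosenbrock function (see Gürbüzbalaban and Overton, 2012). The function $\varphi$ is a relative of the implicit Lagrangian of Mangasarian and Solodov (1993).

## 2: Slow gradient ascent

We now push a point along the valley, and put a barrier on each segment but the last. Two extra variables $u$ and $v$, the *timers*, open the barriers in turn. While the point waits for one timer to grow, the other decays at a faster rate, so the next wait is longer.

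Let $G(a,u)=\frac12(a+u)_+^2+\frac12(a-u)_+^2-a_+^2$. For $u>0$ we have $G_a=(u-|a|)_+$ and $0\le G_u\le2u$. Moreover $G_u=0$ if $a\le-u$, and $G_u=2u$ if $a\ge u$. Put
$$\psi(a,u)=-9u^2-6(u-1)_+^2+10\,G(a,u)+G(a-5,u)-30.5\,G(a-5,1).$$
For $0<u\le2$ it follows that
$$\psi_a=10(u-|a|)_++(u-|a-5|)_+-30.5\,(1-|a-5|)_+\le20, \tag{2}$$
$$\begin{gathered}-24u\le\psi_u\le4u-12(u-1)_+,\\ \psi_u\le-18u\ \text{ if } a\le-2,\qquad \psi_u\ge2u\ \text{ if } a\ge2 \text{ and } u\le1.\end{gathered} \tag{3}$$

With $K=400J^4/\tau$ and $p=(w,u,v)$ in $\mathbb R^{k+3}$, define
$$\Phi(p)=30\theta-30(\theta-\theta_J)_+^2+\psi(w_k,u)+\psi(-w_k,v)-KE(w).$$
Let $R$ be the set of $p$ with $w$ in the tube, $7\le\theta\le\theta_J+2$, and $0<u,v\le2$.

Given $h>0$, a finite or infinite sequence is *admissible* if it starts at $p_0=(\Gamma(8),2^{-50},2^{-50})$ and each step has the form
$$p'=p+h(\nabla\Phi(p)+\delta),\qquad \|\delta\|\le0.01,\quad|\delta_u|\le u,\quad|\delta_v|\le v. \tag{4}$$
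The error $\delta$, with timer components $\delta_u$ and $\delta_v$, may differ from step to step.

On segment $j$ call $u$ *active* and $v$ *passive* if $j$ is even, and the reverse if $j$ is odd. Write $\hat u$ for the active timer, $\check u$ for the passive one, and $\sigma=\theta-\theta_j$. If $p$ is in $R$ and $|\sigma|\le7.5$, then by T1:c the derivative of $\Phi$ along $d_j$ is
$$F=30-60(\theta-\theta_J)_++\psi_a(a,\hat u)-\psi_a(-a,\check u),\qquad a=(-1)^jw_k .$$
Since $|a-\sigma|\le\tau$, formula (2) gives four estimates at such points.

- (F1) $F\ge10$ if $\theta\le\theta_J$ and $|\sigma-5|\ge1.1$.
- (F2) $F\ge1/2$ if $\theta\le\theta_J$ and $\hat u\ge1$.
- (F3) $F\le-1/8$ if $|\sigma-5|\le0.003$ and $\hat u\le1/4$.
- (F4) $F\le-10$ if $j=J$ and $1\le\sigma\le2$.

A step (4) changes $q_j$ by $h(F+\langle\delta,d_j\rangle)/\|d_j\|^2$. This is at least $7h$ if $F\ge10$, and negative if $F\le-1/8$.

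We obtain a *crossing rule*. Suppose the steps start in $R$ and change $\theta$ by at most $\tau$. If $\sigma$ crosses a subinterval of $[-7.5,7.5]$ of length at least $0.006$, then some run of consecutive points inside it begins within $\tau$ of one end and finishes within $\tau$ of the other. By T1:b the net change of $q_j$ over this run has the direction of the crossing. So the crossing cannot be downward if $F\ge10$ throughout the run, or upward if $F\le-1/8$ throughout the run.

**T2:** There is an $h_0=2^{-O(k)}$ such that, for $h\le h_0$, every admissible sequence stays in $R$ and changes $\theta$ by at most $\tau$ per step.

*Proof:* Consider a step from a point of $R$. The $w$-part of $\nabla\Phi+\delta$ is $-K\nabla E$ plus a vector of norm at most $100J$. If $E\ge\frac14\tau^2J^{-4}$, then T1:a gives $K\|\nabla E\|\ge200J$, so the derivative of $E$ along $\nabla\Phi+\delta$ is at most $-50\tau J^{-2}$.

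Both $\|\nabla\Phi\|$ on $R$ and the Lipschitz constant of $\nabla E$ are at most $2^{O(k)}$. We can therefore choose $h_0=2^{-O(k)}\le0.01$ so that the step changes $\theta$ by at most $\tau$, changes $E$ by at most $\frac12\tau^2J^{-4}$, and decreases $E$ whenever $E\ge\frac14\tau^2J^{-4}$. Thus $w'$ is in the tube. By (3),
$$0<(1-25h)u\le u'\le u+h\big(5u-12(u-1)_+\big)\le2,$$
and the same holds for $v$.

A first exit from $R$ would now require $\theta$ to cross $[7,7.5]$ downward or $[\theta_J+1,\theta_J+2]$ upward. These are excluded by (F1) and (F4). Q.E.D.

From now on $h\le h_0$.

**T3:** In an admissible sequence $\theta(p_n)\le\theta_J$ for all $n\le2^J$.

*Proof:* Suppose $\theta(p_n)>\theta_J$. Let $m_j$ be the first index with $\theta\ge\theta_j-3$, so that $m_1=0$. For $j<J$ let $n_j$ be the first index with $\theta\ge\theta_j+3$, and put $D_j=h(m_{j+1}-n_j)$.

By (F1) and the crossing rule, $\theta\ge\theta_j-3.5$ from $m_j$ on, and $\theta\ge\theta_j+2.5$ from $n_j$ on. Between $m_j$ and $n_j$ each step increases $q_j$ by at least $7h$, while the total increase is less than 7. Thus $h(n_j-m_j)\le1$.

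From $n_j$ until $m_{j+1}$ we have $(-1)^jw_k\ge2$. By (3), each of these steps multiplies the passive timer of segment $j$ by at most $1-17h$. At index $m_{j+1}$ this timer, which is the active one of segment $j+1$, is therefore at most $2e^{-17D_j}$.

No step multiplies a timer by more than $1+5h$. By (F3) and the crossing rule, the active timer of segment $j$ exceeds $1/4$ somewhere between $n_j$ and $m_{j+1}$. Hence
$$2^{-50}e^{5(1+D_1)}\ge\tfrac14,\qquad 2e^{-17D_j}e^{5(1+D_{j+1})}\ge\tfrac14\quad(j\le J-2).$$
The first inequality gives $D_1\ge5$. The second gives $D_{j+1}\ge3.4D_j-1.5$, and so inductively $D_{j+1}\ge3D_j$. Consequently $n\ge D_{J-1}/h\ge5\cdot3^{J-2}>2^J$. Q.E.D.

**T4:** If an infinite admissible sequence has $p_{n+1}-p_n\to0$, then $\theta(p_n)>\theta_J$ for all large $n$.

*Proof:* By (4), $\|\nabla\Phi(p_n)\|\le0.02$ for large $n$. Take such a point, on segment $j$, with $\theta\le\theta_J$.

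If $|\sigma|>7.5$, then $|w_k|\ge7$, and (2) gives $\partial_i\Phi=-K\partial_iE$ for all $i\ge1$. By T1:a we get $\partial_0\Phi\ge30J-0.04J$, which is impossible. Thus $|\sigma|\le7.5$ and $F<1/2$. By (F1) and (F2), $|\sigma-5|<1.1$ and $\hat u<1$.

So every late point either has $\theta>\theta_J$, or is within $1.1$ of a barrier $\theta_j+5$ with $j<J$ and has $\hat u<1$. These ranges of $\theta$ are more than $\tau$ apart, so all late points lie in the same one. At a barrier, (3) would give $\hat u'\ge(1+h)\hat u$ in every step, contradicting $0<\hat u<1$. Q.E.D.

The idea that waiting near one saddle point lengthens the wait at the next is taken from Du, Jin, Lee, Jordan, Póczos, and Singh (2017). They obtain a time exponential in the dimension. Zuo (2020) gives a planar version, exponential in the number of saddles. Both constructions use a separate piece of the function for each saddle. Here $O(k)$ terms produce $2^k-1$ successive waits, because the valley returns to the same two timers again and again.

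## 3: Lower bound for monotone regression

In this section $C_2$ is the cone of vectors with nondecreasing coordinates, and $r=(1,2,\dots,N)$. If $C_1$ consists of centered vectors, then all iterates are centered and $\gamma_n$ is an ordinary correlation.

**T5:** Fix $0<\varepsilon<1/2$. For every $k\ge3$ there is an integer matrix $U$, of size polynomial in $k$, with $N=O(k)$ rows and $k+5$ centered orthogonal columns, that has the following property. If $C_1$ is the column space of $U$, and $x_0$ is the projection of $r$ on $C_1$, then in exact arithmetic

a: $\gamma_n\le\varepsilon$ for all $n\le2^{2^k}$;

b: $\gamma_\infty\ge1-\varepsilon$;

c: the pattern of ties in $y_n$ changes at least $2^k-2$ times.

The implied constants depend only on $\varepsilon$.

*Proof:* Let $g\ge20$ be an integer, to be chosen at the end in terms of $\varepsilon$. Put $B=g^2$ and $b=B(B+1)$. The regression weights are $z=(t,\xi,s)$, with $\xi$ in $\mathbb R^{k+3}$. We write $\zeta=(t,\xi)$ and $p=\xi/t$.

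Every nonnegative rational is a sum of four rational squares. By Gaussian elimination, a positive semidefinite rational quadratic form in $d$ variables is then a sum of $4d$ squares of rational linear forms of polynomial size. We allow zero forms.

*Part A: the working forms.* Use the identities $a^2=a_+^2+(-a)_+^2$ and $4a=(a+1)^2-(a-1)^2$ term by term in $\Phi$, and absorb coefficients by means of four squares. For $t>0$ this gives
$$t^2\Phi(p)=\sum_i\alpha_i(\zeta)_+^2-A(\zeta).$$
Here the $\alpha_i$ are $O(k)$ rational linear forms, $A$ is a positive semidefinite quadratic form, and all coefficients are at most $2^{O(k)}$.

Take $h=2^{-O(k)}$ to be a sufficiently small power of $1/4$, and write $\frac12\|\zeta\|^2-hA=\sum\beta_i^2$. The *working forms* are the $\sqrt h\,\alpha_i$, the $\beta_i$, and the $-\beta_i$. With $\sum_W$ denoting summation over them,
$$2\sum\nolimits_W\ell_+^2=\|\zeta\|^2+2ht^2\Phi(p),\qquad 2\sum\nolimits_W\ell^2\le3\|\zeta\|^2 . \tag{5}$$
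We also need the linear form $\lambda(\zeta)=ht(\theta(p)-\theta_J)$, which involves only $t$ and $tw_0$. We take $h$ so small that the forms $\sum_W\ell$ and $b\lambda$ have norm at most $1/4$, and that $2h|\Phi|\le1$ on $R$.

*Part B: the matrix.* Let $m$ be the number of working forms plus $bB+8k+46$. Divide $N=2m+B+1$ observations into $m$ consecutive pairs, followed by one block of $B+1$. Let $e_j$ be $(-1,1)$ on pair $j$, and let $e_0$ be $(-1,\dots,-1,B)$ on the last block, each zero elsewhere.

Take the vector equal to $(j-m)/m^2$ on pair $j$ and to 1 on the last block, and center it to obtain $f$. The vectors $f,e_0,\dots,e_m$ are centered and orthogonal, and
$$\|f\|^2\le B+2,\quad f_N\ge\tfrac12,\quad\langle r,f\rangle\ge m(B+1),\quad\|e_0\|^2=b,\quad\langle r,e_0\rangle=b/2 .$$

Let $M$ be a large integer and $\kappa=M^{-2}$. Each requirement on $M$ below compares it with a quantity of order $2^{O(k)}$ that does not depend on $M$, so $M=2^{O(k)}$ will do. Put $\mu=M^2\|f\|^2+1$ and $c=10g(k+3)$. Define
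$$Uz=Mt\,f+\sum_{j=0}^m\ell_j(z)\,e_j,\qquad \ell_0=s+\kappa\lambda .$$
The forms $\ell_1,\dots,\ell_m$ are the working forms, together with these *padding forms*:

- $bB$ copies of $-s/(2B)$;
- four forms $-c_it$, with $c_i\ge0$ and $2\sum c_i^2=(g-1)M^2\|f\|^2-(16k+90)c^2$;
- the two forms $-ct+2\lambda_*$ and $-2ct-\lambda_*$;
- the forms $-ct\pm\nu_i$ for $i=1,\dots,4(k+5)$.

We still have to choose the linear forms $\lambda_*(\xi)$ and $\nu_i(z)$. The first will fix the start, and the others will make the columns orthogonal.

In $\langle r,Uz\rangle$ the variable $s$ and the $\nu_i$ cancel, leaving
$$\langle r,Uz\rangle=\Big(M\langle r,f\rangle-\sum c_i-(8k+43)c\Big)t+\sum\nolimits_W\ell+\tfrac12b\kappa\lambda+\lambda_* .$$
Let $a$ be the total coefficient of $t$ here, which does not depend on $\lambda_*$. Since $\sum c_i\le M\sqrt{2g(B+2)}\le MB$, we have $0<a\le2M\langle r,f\rangle$ for large $M$. Choose $\lambda_*$ so that
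$$\langle r,Uz\rangle=at+(a/\mu)\langle p_0,\xi\rangle. \tag{6}$$
Because $\mu\ge M^2/4$, the norm of $\lambda_*$ is at most 1 for large $M$.

Next choose the $\nu_i$ so that
$$4\sum\nu_i^2=g\|\zeta\|^2-2\sum\nolimits_W\ell^2-10\lambda_*^2-b(1+\kappa^2)\lambda^2+b(\kappa s-\lambda)^2 .$$
This is possible because the three subtracted terms total at most $14\|\zeta\|^2$. Adding all the squares gives
$$\|Uz\|^2=g(\mu t^2+\|\xi\|^2)+b's^2,\qquad b'=b\Big(1+\kappa^2+\frac1{2B}\Big)\le(B+1)^2. \tag{7}$$

Thus the columns of $U$ are centered and orthogonal. The matrix has polynomial size, and clearing its denominators does not change $C_1$. We continue with the rational version and write $x_n=Uz_n$. By (6) and (7), $t_0=a/(g\mu)>0$, $\xi_0=t_0p_0$, and $s_0=0$.

*Part C: one iteration.* Let $\Omega$ be the set of $z$ with $t>0$, $p\in R$, and $0\le s\le Mt/4$. For large $M$ we have, on $\Omega$,
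$$g\|\zeta\|\le ct,\qquad 4\sum\nu_i^2\le(g+1)\|\zeta\|^2 .$$
Hence all padding forms are nonpositive there. Moreover all working forms are at most $Mt/(2m^2)$, and $\ell_0\le Mt/2$.

Perform the monotone regression of $Uz$ separately within each pair and within the last block. A block with $\ell_j\ge0$ is unchanged, and a block with $\ell_j<0$ is replaced by its mean. The result is
$$y=Mt\,f+\sum\nolimits_W(\ell_j)_+e_j+(\ell_0)_+e_0 .$$
By the bounds just stated, $y$ is also monotone across blocks. It is therefore the projection of $Uz$ on $C_2$. By (5),
$$\|y\|^2=\mu t^2+\|\xi\|^2+2ht^2\Phi(\xi/t)+b(\ell_0)_+^2. \tag{8}$$

By orthogonality of $f,e_0,\dots,e_m$, the vector $U^{\mathsf T}y$ is half the gradient of the right side of (8). The normal equations for the next weights are thus
$$\begin{aligned}
g\mu\,t'&=\mu t+ht\big(2\Phi(p)-\langle p,\nabla\Phi(p)\rangle\big)+b\kappa(\ell_0)_+\,\partial_t\lambda,\\
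g\,\xi'&=t\big(p+h\nabla\Phi(p)\big)+b\kappa(\ell_0)_+\nabla_\xi\lambda,\\
b's'&=b\,(s+\kappa\lambda)_+ .
\end{aligned} \tag{9}$$
The last terms of the first two equations have norm at most $t/M$. So for large $M$ the number $\rho=t/(gt')$ is within $1/M$ of 1, and
$$p'=\rho\,\big(p+h\nabla\Phi(p)+\omega\big),$$
where $\|\omega\|\le1/M$ and $\omega$ has no timer components.

This is a step of the form (4), with
$$h\delta=(\rho-1)(p+h\nabla\Phi)+\rho\,\omega.$$
Indeed $\|\delta\|\le0.01$ for large $M$, and (3) gives $|\delta_u|\le2u/(hM)\le u$, and likewise for $v$. Thus, if $z_0,\dots,z_n$ are in $\Omega$, the sequence $p_0,\dots,p_{n+1}$ is admissible. By T2 the weights can leave $\Omega$ only through $s>Mt/4$.

*Part D: conclusion.* By T3, (9), and induction, $z_n\in\Omega$, $s_n=0$, and $\lambda(z_n)\le0$ for all $n\le2^J$. For these $n$, (7) and (8) give
$$\gamma_n^2=\frac{\mu+\|p_n\|^2+2h\Phi(p_n)}{g(\mu+\|p_n\|^2)}\le\frac2g .$$

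Suppose the weights stay in $\Omega$ forever. On $\Omega$ the ratio $t/\|Uz\|$ is bounded away from zero, so $\|\underline x_{n+1}-\underline x_n\|\to0$ implies $p_{n+1}-p_n\to0$. By T4, $\lambda(z_n)>0$ for all large $n$. Then (9) gives $s_{n+1}>s_n/2\ge0$ and $t_{n+1}\le t_n/4$. Hence $s_n/t_n\to\infty$, a contradiction.

Consequently there is a first $n$ with $s_n>Mt_n/4$, and $p_n$ is still in $R$. For large $M$ the last coordinate of $x_n$ is $Mt_nf_N+B(s_n+\kappa\lambda)\ge Bs_n$. By (7),
$$\|x_n\|^2\le g(B+3)M^2t_n^2+(B+1)^2s_n^2 .$$
Since $(0,\dots,0,1)$ is in $C_2$,
$$\gamma_\infty^2\ge\gamma_n^2\ge\frac{B^2}{16g(B+3)+(B+1)^2}.$$
With $B=g^2$ this tends to 1 as $g\to\infty$. Taking $g$ large proves a and b.

Before $s$ becomes positive, $\theta$ runs from 8 to beyond $\theta_J$, so $w_k$ changes sign at least $J-2$ times. The term $-10(w_k)_+^2$ of $\Phi$ contributes a working form that is a nonzero multiple of $tw_k$. The corresponding pair of observations is tied for one sign and untied for the other. This proves c. Q.E.D.

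Completing a rational matrix to one with orthogonal columns by adding sums of squares is a device also used by Barbarino, Gillis, and Sossa (2025, Lemma 2). Here the added rows must in addition be pooled away by the monotone regression, and must produce the right start.

## 4: Changes of face

We turn to the upper bound, and no longer use the notation of sections 1 to 3. Let $C_1$ and $C_2$ be given by rational linear inequalities, let $x_0$ be rational, and let $L$ be the total size. The letter $H$ denotes a bound of the form $2^{\mathrm{poly}(L)}$, with a universal polynomial that may change from one occurrence to the next.

We use Liouville's inequality and the standard root separation bound (Bugeaud, 2004, Appendix A), in this form.

**(L)** Let $\lambda$ be a root of a nonzero rational polynomial of size $s$, and let $P$ be a rational polynomial of size $t$. Then $P(\lambda)=0$ or $|P(\lambda)|\ge2^{-O(st)}$. Distinct roots of the first polynomial differ by at least $2^{-O(s^2)}$.

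Write the sequence $x_0,y_0,x_1,y_1,\dots$ as $z_0,z_1,z_2,\dots$. Step $n$ projects $z_n$ on one of the two cones. Let $I_n$ be the set of inequalities of that cone which are tight at $z_{n+1}$, and let $Q_n$ be the orthogonal projector on their null space. There are at most $H$ possible projectors, each of polynomial size. Writing $m\equiv n$ for equal parity, the optimality conditions (De Leeuw's T1:c and T4) give
$$z_{n+1}=Q_nz_n,\qquad\langle z_n-z_{n+1},z_{m+1}\rangle\le0\quad\text{if }m\equiv n. \tag{10}$$

A *change* is an index $n\ge2$ with $I_n\ne I_{n-2}$. A *chain* is a sequence of nonzero vectors $v_a,\dots,v_{b+1}$ satisfying (10), with the same projectors, for $a\le m,n\le b$. For a chain put
$$c_n=\|v_{n+1}\|/\|v_n\|=\langle\underline v_n,\underline v_{n+1}\rangle,\qquad\eta_n=\|\underline v_{n+1}-\underline v_{n-1}\| .$$

Any two possible projectors $Q,Q'$ define a symmetric operator $(p,q)\mapsto(QQ'q,\,Q'Qp)$. Let $\Lambda\subset[0,1]$ consist of 0, 1, and the positive eigenvalues of all these operators. It has at most $H$ elements.

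**T6:** a: In a chain, $c_n$ is within $\eta_n$ of $\Lambda$ for $a<n\le b$.

b: In a chain, $\sum_{a<n\le b}\eta_n\le H$.

*Proof:* Since $Q_{n-1}\underline v_{n-1}=c_{n-1}\underline v_n$, we have
$$\|Q_{n-1}\underline v_{n+1}-c_{n-1}\underline v_n\|\le\eta_n. \tag{11}$$
Let $S$ be the operator defined by $Q_{n-1},Q_n$, and put $\omega=(\underline v_n,\underline v_{n+1})/\sqrt2$. Then $S\omega=(Q_{n-1}\underline v_{n+1},\,c_n\underline v_{n+1})/\sqrt2$. The multiple of $\underline v_n$ closest to $Q_{n-1}\underline v_{n+1}$ is $c_n\underline v_n$. Thus
$$\langle S\omega,\omega\rangle=c_n,\qquad\|S\omega-c_n\omega\|^2\le\eta_n^2/2, \tag{12}$$
which proves a.

For b we may ignore any $H$ terms, because $\eta_n\le2$. So let $n\ge a+2$. Taking $m=n-2$ in (10) gives
$$c_{n-1}\le c_n(1-\eta_n^2/2). \tag{13}$$

We first dispose of the terms with very small $c_{n-1}$. By (L) there is a $\sigma$ in $[1/H,1]$ that bounds from below the nonzero singular values of all products $QQ'$. The vector $\underline v_{n+1}$ is in the range of $Q_nQ_{n-1}$, so $\|Q_{n-1}\underline v_{n+1}\|\ge\sigma$. By (11), $c_{n-1}+\eta_n\ge\sigma$. By (13), the indices with $c_{n-1}<\sigma/2$ form an initial stretch, and on it $c_{n-1}\le(1-\sigma^2/8)c_n$.

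Sample this stretch at intervals of $2\lceil8/\sigma^2\rceil$. Two sampled indices $n<m$ have $c_m\ge2c_{n+1}$. If also $Q_m=Q_n$, then
$$c_m\langle\underline v_{m+1},\underline v_{n+1}\rangle=\langle\underline v_m,\underline v_{n+1}\rangle\le c_{n+1},$$
where the inequality follows from (10) for the indices $n+1$ and $m-1$. Hence $\|\underline v_{m+1}-\underline v_{n+1}\|\ge1$. At most $3^N$ unit vectors can be pairwise this far apart. So each projector occurs at most $3^N$ times in the sample, and the stretch has length at most $H$.

For the remaining indices put $\Delta_n=c_n-c_{n-1}$. Then (13) gives $\eta_n^2\le4\Delta_n/\sigma$. With at most $|\Lambda|$ exceptions, $[c_{n-1},c_n]$ lies between two consecutive elements $\alpha<\beta$ of $\Lambda$. Put $\chi(c)=(c-\alpha)(\beta-c)$. Since $S$ has no eigenvalue in $(\alpha,\beta)$, (12) gives
$$0\le\langle(S-\alpha)\omega,(S-\beta)\omega\rangle\le\eta_n^2/2-\chi(c_n).$$
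As $|\chi'|\le1$ on $[\alpha,\beta]$, it follows that $\chi\le3\Delta_n/\sigma$ on $[c_{n-1},c_n]$. Therefore
$$\eta_n\le\frac4\sigma\int_{c_{n-1}}^{c_n}\frac{dc}{\sqrt{\chi(c)}} .$$
The integral over all of $[\alpha,\beta]$ equals $\pi$. So these terms sum to at most $4\pi|\Lambda|/\sigma\le H$. Q.E.D.

**T7:** The ALS sequence has at most $2^{\mathrm{poly}(L)}$ changes.

*Proof:* Let $T$ be a finite interval of step indices. A change $n$ is *inside* $T$ if both $n$ and $n-2$ belong to $T$. Call a subspace *common* for $T$ if it is invariant under all $Q_n$ with $n\in T$, and if $Q_n=Q_m$ on it whenever $n\equiv m$ in $T$. Sums of common subspaces are common, so there is a largest one, $V(T)$.

We show that $T$ can be cut into at most $H$ intervals, each of which has either no change inside or a strictly larger common subspace. After at most $N+1$ rounds of such cutting no piece has a change inside. Each cut removes at most two changes, so there were at most $2H^{N+1}$ inside $T$. This bound is independent of $T$, and proves the theorem.

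Write $z_n=u_n+v_n$, with $u_n$ in $V=V(T)$ and $v_n$ orthogonal to $V$. For $n\equiv m$ in $T$ we have $u_{n+1}=Q_nu_n$, $v_{n+1}=Q_nv_n$, and
$$\langle u_n-u_{n+1},u_{m+1}\rangle=\langle u_n-Q_nu_n,\,Q_nu_m\rangle=0 .$$
Thus the $v_n$ satisfy (10).

The indices with $v_{n+1}=0$ form a final part of $T$, possibly empty. For $n\equiv m$ in this part, $Q_mz_{n+1}=Q_nz_{n+1}=z_{n+1}$. Hence $I_m\subset I_n$, and by symmetry $I_m=I_n$. So this part has no change inside.

On the rest of $T$ the $v_n$ form a chain. Given $\delta>0$, use T6:b to cut it greedily into at most $1+H/\delta$ intervals $T'$, in each of which the $\eta_n$ other than the first sum to at most $\delta$. An interval with one element has no change inside.

Otherwise let $n$ be the second element of $T'$, and put $p=\underline v_n$ and $q=\underline v_{n+1}$. Every normalized vector occurring in a step of $T'$ is within $\delta$ of $p$ or $q$, according to parity. By T6:a there is a $\lambda\in\Lambda$ within $3\delta$ of every $c_m$ with $m\in T'$. Hence $(p,q)$ satisfies each of the following equations, for $m\in T'$, with error at most $5\delta$:
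$$Q_m\hat p=\lambda\hat q,\quad Q_m\hat q=\hat q\quad(m\equiv n),\qquad\qquad Q_m\hat q=\lambda\hat p,\quad Q_m\hat p=\hat p\quad(m\not\equiv n).$$

Choose a nonsingular submatrix of maximal order in this linear system. Its order is at most $2N$, and its determinant is the value at $\lambda$ of a polynomial of polynomial size. By (L) the determinant is at least $1/H$ in absolute value. Cramer's rule now gives an exact solution $(\hat p,\hat q)$ within $H\delta$ of $(p,q)$.

Take $\delta=1/(2H)$ for this last $H$. Since $p$ is a unit vector orthogonal to $V$, the vector $\hat p$ is not in $V$. The equations say that the span of $\hat p$ and $\hat q$ is common for $T'$. So is $V$, and thus $V(T')$ is strictly larger than $V$. Q.E.D.

The eigenvalue inequality in T6 is Temple's (see Kato, 1949), and bounding the length of a path by the progress of the objective is the familiar Łojasiewicz argument. T7 needs no nondegeneracy assumption, and T5:c shows that exponentially many changes can occur. Over-relaxed projections behave differently: they can alternate between two faces forever (Fält and Giselsson, 2021, Example 3).

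## 5: Upper bound for polyhedral cones

It remains to bound the time between changes.

**T8:** There is a polynomial $P$ with the following property. Suppose the polyhedral cones $C_1,C_2$ and the start $x_0$ are rational, of total size $L$, and $y_0\neq0$. Then in exact arithmetic $\underline x_n$ and $\underline y_n$ converge. For $0<\varepsilon<1$, the quantities $\underline x_n$, $\underline y_n$, and $\gamma_n$ are within $\varepsilon$ of their limits whenever
$$n\ge2^{2^{P(L)}}+2^{P(L)}\log(1/\varepsilon).$$

*Proof:* Fix $n\ge1$ and put $W=Q_{n-1}Q_nQ_{n-1}$. The vector $z_n$ has size at most $n\cdot\mathrm{poly}(L)$. Up to the next change,
$$z_{n+2j}=W^jz_n,\qquad z_{n+2j+1}=Q_nW^jz_n. \tag{14}$$

Let $I$ be a set of inequalities of one of the cones, with projector $Q$. The projection of $z$ on that cone has tight set $I$ if and only if two conditions hold: $Qz$ satisfies the other inequalities strictly, and $\langle z-Qz,y\rangle\le0$ for all generators $y$ of the cone. Each generator can be taken of polynomial size. So the next change is the first failure of a sign condition on one of finitely many sequences $\ell(W^jz_n)$, where $\ell$ is a rational form of polynomial size.

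Let $\lambda_i\in[0,1]$ be the distinct eigenvalues of $W$, with spectral projectors $E_i$. Then
$$\ell(W^jz_n)=\sum_i\ell(E_iz_n)\,\lambda_i^{\,j}. \tag{15}$$
If $\phi$ is the minimal polynomial of $W$ and $\phi_i(X)=\phi(X)/(X-\lambda_i)$, then $E_i=\phi_i(W)/\phi_i(\lambda_i)$ and $|\phi_i(\lambda_i)|\le1$. The number $\ell(\phi_i(W)z_n)$ is the value at $\lambda_i$ of a rational polynomial of size $n\cdot\mathrm{poly}(L)$.

By (L), each nonzero coefficient in (15) therefore has absolute value between $H^{-n}$ and $H$. Also by (L), the ratio of a smaller eigenvalue to a larger one is at most $1-1/H$. Hence the sign of (15) is constant for $j\ge Hn$. It follows that the next change after $n$, if there is one, has index at most $Hn$.

Start with $n=1$ and apply this once for each change. By T7 there is an index $1\le n_*\le H^H$ after which no change occurs, so that (14) holds forever with $n=n_*$.

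Now apply the same coefficient bounds to the coordinates of the two sequences in (14). No iterate vanishes, so each sequence has a nonzero leading term with a positive eigenvalue. Its direction therefore converges, with error at most $H^{n_*}(1-1/H)^j$. This gives the stated bound for $\underline x_n$ and $\underline y_n$. Finally $\gamma_n$ is the norm of the projection of $\underline x_n$ on $C_2$, so $\gamma_\infty-\gamma_n\le\|\underline x_n-\underline x_\infty\|$. Q.E.D.

T5 and T8 together show what is gained by requiring the cones to be polyhedral. For rational data the directions always converge, and eventually they do so linearly. But the wait can be $2^{2^{L^c}}$ iterations, for a fixed $c>0$, and in our examples $\underline x_n$ stays at distance at least $1-2\varepsilon$ from its limit throughout. For two subspaces there are no changes, and the proof of T8 gives a single exponential. Replacing one subspace by the monotone cone is thus enough to make ALS take far more iterations than there are patterns of ties.

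We have not matched the powers of $L$ in the two bounds. The lower bound uses specially constructed predictors with many digits, and timers that become too small for fixed-precision arithmetic. We make no claim about rounded computation, random starts, or randomly perturbed data. Nor do we know whether the number of changes can be bounded in terms of the dimension and the number of inequalities alone.
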